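# A short proof of the likelihood error bound for a non-stationary spatio-temporal point process

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Zhu, Xie, Mateu and Rodríguez-Cortés fit a non-stationary Hawkes process by replacing the integral in its log-likelihood with a closed-form expression, and they bound the relative error of this replacement. In this paper, we give a short, self-contained proof of their bound, with the same hypotheses and the same constant. The idea is to integrate each feature function over its center before forming the inner product that defines the spatial kernel. This removes all the Gaussian convolution calculations, leaving a dilation of the plane and Tonelli's theorem. The proof therefore also covers non-Gaussian feature functions. A separate argument for the Gaussian case roughly halves the bound at the parameter values used in practice.

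## 1 Introduction

Fitting a point process by maximum likelihood requires the integral of its conditional intensity. When the spatial kernel is a shift-invariant density, each past event contributes spatial mass one over the plane, and only an integral in time remains. A kernel whose shape changes with location need not have mass one.

Dong et al. (2023) meet this problem in their model of COVID-19 cases in Cali, Colombia. Their kernel is built from Gaussian feature functions attached to ellipses of a fixed area, with focus points supplied by neural networks. Their main theoretical result, Proposition 1, bounds the error made by treating every spatial mass as one. Its proof introduces a reference kernel and compares inner products in rotated polar coordinates. A convolution formula and three auxiliary normal vectors then identify the resulting integrals, and the differences are summed over pairs of mixture components.

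In this paper, we show that none of these devices is needed, because the inner products never have to be evaluated. The mass of the kernel is an average of integrals of the feature mapping over its center. Each such integral lies between $1/U$ and $U$, where $U$ is the largest permitted aspect ratio of an ellipse.

Section 2 describes the model. Section 3 states the bound and explains the method. Section 4 gives a sharper constant for Gaussian features, and Section 5 concludes. The whole proof of the main result is in Appendix A. Appendix B is needed only for Section 4.

**Related work.** The model belongs to the family of self-exciting processes of Hawkes (1971) and Ogata (1998). Inner-product kernels parameterized by focus points come from Higdon, Swall and Kern (1999), who note that the parameterization also makes sense for non-Gaussian shapes.

The closest work is Appendix E of Dong et al. (2023), which contains the only earlier proof known to us. Dong and Xie (2024) reuse the bound in a study of gun violence. We keep one idea from that proof: an elliptical Gaussian lies between two circular ones of the same height. Such comparisons are also routine in the parametrix method for parabolic equations (see, e.g., Choulli and Metafune, 2019). Our simplification lies in what is integrated, and in which order. The distinction between integrating over the argument and over the center has a counterpart in density estimation, where a bandwidth may follow either the sample point or the evaluation point (Terrell and Scott, 1992).

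## 2 Model description

### 2.1 Conditional intensity

Let $(t_i,s_i)$, $1\le i\le N$, be events in $[0,T]\times\mathcal S$, where $T>0$ and $\mathcal S\subset\mathbb R^2$ has finite positive area $|\mathcal S|$. The intensity of Dong et al. (2023) is

$$
\lambda(t,s)=\lambda_0+\sum_{l=1}^L\gamma_l\,g_l(s)+\sum_{t_i<t}Ce^{-(t-t_i)^2/(2\sigma_0^2)}\,\upsilon(s,s_i). \tag{1}
$$

Here $\lambda_0,C,\sigma_0>0$, and $g_l$ is a normal density centered at the $l$-th landmark. We write

$$
\Lambda_0=\lambda_0|\mathcal S|T+T\sum_{l=1}^L\gamma_l .
$$

Landmarks promote infection, so $\gamma_l\ge0$ and $\Lambda_0>0$. Like the original proof, ours uses only the last inequality.

### 2.2 A non-stationary spatial kernel

The spatial kernel is

$$
\upsilon(s,s')=\int_{\mathbb R^2}\phi_s(x)\,\phi_{s'}(x)\,dx,
\qquad
\phi_s=\sum_{r=1}^R w_s^{(r)}\kappa_s^{(r)}, \tag{2}
$$

where the weights $w_s^{(r)}$ are nonnegative and sum to one over $r$. We omit the superscript when discussing a single component.

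Each feature function $\kappa_s$ is specified by an ellipse of area $A>0$ with focus points $\pm\psi_s$. The semi-axes $a\ge b>0$ of this ellipse satisfy

$$
\pi ab=A,\qquad a^2-b^2=\|\psi_s\|^2. \tag{3}
$$

For a fixed scale $\tau_z>0$, the function $\kappa_s$ is the normal density with mean $s$ whose covariance $\Sigma_s$ has eigenvalue $\tau_z^2a^2$ along the major axis and $\tau_z^2b^2$ along the minor axis.

The weights and focus points may be any measurable functions of $s\in\mathbb R^2$ subject to the stated constraints. This includes the outputs of neural networks.

## 3 Approximation of the log-likelihood integral

The approximation has two stages.

(a) The landmark and triggering terms of (1) are integrated over $\mathbb R^2$ instead of $\mathcal S$, while the constant background stays on $\mathcal S$. This gives

$$
\Lambda=\Lambda_0+\sum_{i=1}^N n_im_i,
\qquad
m_i=\int_{\mathbb R^2}\upsilon(s,s_i)\,ds,
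$$

where, with $h$ the standard normal distribution function,

$$
n_i=\int_{t_i}^T Ce^{-(t-t_i)^2/(2\sigma_0^2)}\,dt
=\sqrt{2\pi}\,C\sigma_0\left\{h\!\left(\frac{T-t_i}{\sigma_0}\right)-\frac12\right\}\ge0 .
$$

(b) Each $m_i$ is replaced by one. This gives $\widehat\Lambda=\Lambda_0+\sum_i n_i$.

As in Dong et al. (2023), the boundary error and the relative error are

$$
\epsilon_1=\Lambda-\int_0^T\!\!\int_{\mathcal S}\lambda(t,s)\,ds\,dt,
\qquad
\epsilon_2=\frac{\Lambda-\widehat\Lambda}{\widehat\Lambda}.
$$

**Proposition 1** (Error of the closed-form integral; Dong et al., 2023). *Let $c>0$. Suppose that every ellipse has area $A$ and focus points at most $2c$ apart, and put*

$$
U=\frac{\sqrt{4A^2+c^4\pi^2}+c^2\pi}{2A}.
$$

*Then*

$$
\int_0^T\!\!\int_{\mathcal S}\lambda(t,s)\,ds\,dt
=(1+\epsilon_2)\left[\lambda_0|\mathcal S|T+T\sum_{l=1}^L\gamma_l+\sqrt{2\pi}\,C\sigma_0\sum_{i=1}^N\left\{h\!\left(\frac{T-t_i}{\sigma_0}\right)-\frac12\right\}\right]-\epsilon_1, \tag{4}
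$$

*with $1/U<1+\epsilon_2<U$. In particular, $\epsilon_2>-1$ and*

$$
|\epsilon_2|<\max\left\{U-1,\;1-\frac1U\right\}.
$$

The proof is in Appendix A, and a matrix analogy explains it. If a nonnegative matrix $P$ has row sums one, then every row sum of $PP^\top$ is a weighted average of the column sums of $P$. Those row sums can thus be bounded without computing any entry of $PP^\top$. In (2), $\phi_s(x)$ plays the role of $P$ and $\upsilon$ that of $PP^\top$. The column sums are the integrals $\int\phi_s(x)\,ds$, and a dilation bounds them.

**Remark.** Appendix A writes each feature function as

$$
\kappa_s(x)=f\big((x-s)^\top M_s^{-1}(x-s)\big),\qquad M_s=\Sigma_s/\sqrt{\det\Sigma_s}.
$$

It uses only that the common profile $f$ is nonnegative and non-increasing, with $\int_{\mathbb R^2}f(\|x\|^2)\,dx=1$. Any such $f$ makes $\kappa_s$ a density, since $\det M_s=1$. Proposition 1 therefore holds with the same $U$ for Student, Epanechnikov or uniform profiles, whether or not $\upsilon$ has a closed form. Dong et al. (2023) list non-Gaussian kernels among the possible extensions of their model.

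## 4 A sharper constant for Gaussian features

The Gaussian form is not needed for Proposition 1, but it does yield a better constant.

**Proposition 2** (Refined error bound). *In the Gaussian model of Section 2, under the hypotheses of Proposition 1,*

$$
\frac1V<1+\epsilon_2<V,\qquad V=\sqrt{\frac{1+U^2}{2}}<U.
$$

*No bound on $|\epsilon_2|$ that depends only on $A$ and $c$, and holds for all such models, can be smaller than $\sqrt U-1$.*

The proof is in Appendix B.

**Remark.** As $U\downarrow1$, both $V-1$ and $\sqrt U-1$ equal $\tfrac12(U-1)+O((U-1)^2)$, so the refined bound is optimal to first order. The Cali study uses $A=0.35$ and $c=0.1$. To four decimals, the original bound is then $0.0459$, the refined bound is $0.0232$, and the lower limit is $0.0227$.

## 5 Conclusions

The bound of Dong et al. (2023) follows from three facts. The feature functions are probability densities, they share a decreasing profile, and their ellipses have aspect ratio at most $U$. Integrating over the center first turns these facts directly into the bound, and shows that the same approximation is available for non-Gaussian features. As in the original result, the boundary error $\epsilon_1$ is kept as a separate term and is not estimated.

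## Appendix A. Proof of Proposition 1

By (3) and the definition of $U>1$, every ellipse satisfies

$$
\frac ab-\frac ba=\frac{\pi\|\psi_s\|^2}{A}\le\frac{\pi c^2}{A}=U-\frac1U,
$$

so $a/b\le U$. Put $\rho=\tau_z^2A/\pi=\tau_z^2ab$. The matrix $M_s=\Sigma_s/\rho$ has eigenvalues $a/b$ and $b/a$, which lie in $[1/U,U]$ and have product one. Thus

$$
\kappa_s(x)=f\big((x-s)^\top M_s^{-1}(x-s)\big),\qquad f(y)=\frac{e^{-y/(2\rho)}}{2\pi\rho}.
$$

Since $f$ is decreasing, the following bounds hold for every $\kappa_s^{(r)}$, and hence for their convex combination:

$$
f\big(U\|x-s\|^2\big)\le\phi_s(x)\le f\big(\|x-s\|^2/U\big).
$$

Fix $x$ and integrate over the center $s$. The function $z\mapsto f(\|z\|^2)$ is a density on $\mathbb R^2$, so by dilation the left and right sides integrate to $1/U$ and $U$. Since $\phi_{s_i}$ is also a density, Tonelli's theorem gives

$$
m_i=\int_{\mathbb R^2}\phi_{s_i}(x)\left(\int_{\mathbb R^2}\phi_s(x)\,ds\right)dx\in\left[\frac1U,\,U\right].
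$$

Finally, (4) restates the definitions of $\epsilon_1$ and $\epsilon_2$, and

$$
1+\epsilon_2=\frac{\Lambda_0+\sum_i n_im_i}{\Lambda_0+\sum_i n_i} \tag{5}
$$

is a weighted average of $1,m_1,\dots,m_N$ in which $1$ has positive weight. It therefore lies strictly between $1/U$ and $U$. $\square$

## Appendix B. Proof of Proposition 2

Keep $\rho$ and $M_s$ from Appendix A, and let $p_B$ be the centered normal density with covariance $\rho B$. Fix an event $s_i$ and a component $r'$. For any $s$ and $r$, write

$$
M=M_s^{(r)},\qquad M'=M_{s_i}^{(r')},\qquad B=M+M',\qquad B_\pm=U^{\pm1}\mathbf I+M'.
$$

The convolution of two normal densities is normal, and the covariances add. Hence

$$
\int_{\mathbb R^2}\kappa_s^{(r)}(x)\,\kappa_{s_i}^{(r')}(x)\,dx=p_B(s-s_i).
$$

**The bound.** Put $q=U+1/U$ and $\theta=q+\operatorname{tr}M'$. Both $M$ and $M'$ have determinant one and trace at most $q$. Therefore

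$$
\det B_\pm=U^{\pm2}+U^{\pm1}\operatorname{tr}M'+1=U^{\pm1}\theta,
\qquad
\operatorname{tr}B\le\theta\le2q.
$$

The positive definite matrix $M'^{-1/2}MM'^{-1/2}$ has eigenvalues $\mu$ and $1/\mu$ for some $\mu>0$, so $\det B=(1+\mu)(1+1/\mu)\ge4$. Together with the arithmetic–geometric mean inequality, this gives

$$
\frac{2\theta}{q}\le4\le\det B\le\frac{\theta^2}{4}\le\frac{q\theta}{2}.
$$

Since $V^2=Uq/2$, the outer terms are $V^{-2}\det B_+$ and $V^2\det B_-$. Moreover, $B_-\preceq B\preceq B_+$ in the positive semidefinite order, and inversion reverses this order. Comparing the normalizing constants and the exponents, we obtain

$$
V^{-1}p_{B_-}\le p_B\le V\,p_{B_+}. \tag{6}
$$

The matrices $B_\pm$ depend on neither $s$ nor $r$. Evaluate (6) at $s-s_i$, average over $r$ with weights $w_s^{(r)}$, integrate over $s$, and average over $r'$ with weights $w_{s_i}^{(r')}$. The result is $1/V\le m_i\le V$. Since $V>1$, (5) gives $1/V<1+\epsilon_2<V$.

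**The lower limit.** Take $R=N=1$ and $t_1<T$, and place the origin at $s_1$. For $\eta>0$, choose the smooth field

$$
\psi_s=\frac{c\,s}{\sqrt{\|s\|^2+\eta^2}}.
$$

Then $\|\psi_s\|<c$ and $M_0=\mathbf I$. For $s\ne0$, as $\eta\downarrow0$, the matrix $M_s+\mathbf I$ tends to the matrix with eigenvalue $1+U$ along $s$ and eigenvalue $1+1/U$ perpendicular to $s$. This limit has determinant $(1+U)^2/U$, so

$$
\upsilon(s,0)\longrightarrow\sqrt U\;p_{(1+U)\mathbf I}(s).
$$

By (6), the convergence is dominated by $Vp_{(1+U)\mathbf I}$. Hence $m_1\to\sqrt U$. Letting also $C\to\infty$ makes $n_1\to\infty$, and (5) gives $\epsilon_2\to\sqrt U-1$. $\square$
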